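\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A short proof of the no-mixing property\\ in continuous zero-sum games\\ with perfect information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns two-player zero-sum dynamic games with perfect information and Nature, with continuous compact-valued action correspondences, weakly continuous transitions and bounded continuous payoffs. A theorem of Chen, He, Sun and Xu states that, if such a game is continuous at infinity, then every pure-strategy profile selected from the supports of a subgame-perfect equilibrium is itself a subgame-perfect equilibrium. We give a short, self-contained proof that applies one elementary comparison lemma twice. The proof does not need continuity at infinity. It also establishes the continuity of equilibrium payoffs in the history, which the original argument uses without proof.
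\end{abstract}

\tableofcontents

\section{Introduction}\label{sec-intro}

In a finite game with perfect information, a player who randomizes in a subgame-perfect equilibrium is indifferent among the actions she uses. If there are two players and the game is zero-sum, her opponent is indifferent among them too, so the lottery can be replaced by any one of its outcomes. \citet[Theorem~1]{CHSX2019} extend this observation to continuous games with compact action sets, moves of Nature and an infinite horizon. They call the conclusion the no-mixing property.

The extension meets two obstacles. First, a mixed action in equilibrium is optimal only almost surely, whereas the theorem concerns every point of its support. Second, infinitely many lotteries have to be replaced at once. For the first obstacle, \citet{CHSX2019} assert that the equilibrium continuation payoff is continuous in the current action. This is true in their setting, but it needs a proof, since strategies are only measurable. For the second, they construct a sequence of hybrid strategy profiles, pass to the limit using continuity at infinity, and then invoke the one-deviation principle.

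We treat both obstacles with one observation: a positive gap between two continuation payoffs cannot persist along an entire play, because the payoff function is continuous at that play. Let $v$ be player~1's equilibrium payoff, as a function of the history, and let $w$ be its lower semicontinuous envelope. If $v$ exceeded $w$ somewhere, the gap would pass from each history to a successor, and so $v=w$. For the same reason, player~1 cannot obtain more than $w$ against a selection from the supports of player~2. Exchanging the players completes the proof. No hybrid profiles, finite-horizon approximations or one-deviation principle are needed, and neither is continuity at infinity.

The closest work is \citet{CHSX2019}, whose proof is the only earlier one known to us. Their model follows \citet{HRR1995} and \citet{HS2020}, who study the existence of equilibria. Our ingredients are classical, and the contribution is to combine them so that one lemma suffices. That lemma is a verification argument in the tradition of \citet{Blackwell1965} and \citet{DS1965}. Related arguments under pointwise rather than uniform conditions at infinity appear in \citet{AR2017} and \citet{Streufert2023}. Proving continuity by comparing a function with its semicontinuous envelopes is a device from the theory of viscosity solutions; see \citet{BP1987} and \citet{Ishii1987}. The passage to the limit in Step~2 below is the one used in the maximum theorem of \citet{Berge1963}.

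Section~\ref{sec-model} sets out the model. Section~\ref{sec-example} shows by example why the continuity of equilibrium payoffs cannot be taken for granted. Section~\ref{sec-result} states and proves the theorem, and Section~\ref{sec-discussion} comments on the assumptions.

\section{Model}\label{sec-model}

\subsection{Continuous dynamic games}

There are two players, 1 and 2, together with Nature. The set $H_0$ of initial histories is a Polish space. For each stage $t\ge1$ there are Polish spaces $X_{t1}$ and $X_{t2}$ of actions and $S_t$ of states. After a history $h\in H_{t-1}$, player~1 chooses $a\in A(h)\subseteq X_{t1}$, player~2 chooses $b\in B(h)\subseteq X_{t2}$, and Nature draws $s\in S_t$ from a Borel probability measure $p(\cdot|h)$. Thus
\[
H_t=D_t\times S_t,\qquad D_t=\{(h,a,b): h\in H_{t-1},\ a\in A(h),\ b\in B(h)\}.
\]
We call $(h,a,b,s)\in H_t$ a \emph{successor} of $h$, and write $H$ for the disjoint union of the spaces $H_t$, $t\ge0$. A \emph{play} is an infinite sequence $z=(h_0,a_1,b_1,s_1,\dots)$ whose truncation $z^t$ belongs to $H_t$ for every $t$. Each $H_t$, and the set $H_\infty$ of plays, carries the topology inherited from the product.

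A \emph{continuous fixed-sum game with perfect information} is a game of this form with the following properties.
\begin{enumerate}
\item[(A1)] On each $H_t$, the correspondences $A$ and $B$ have nonempty compact values and are upper and lower hemicontinuous.
\item[(A2)] On each $H_t$, the map $h\mapsto p(\cdot|h)$ is continuous for weak convergence.
\item[(A3)] For each $h\in H$, at least one of $A(h)$ and $B(h)$ is a singleton.
\item[(A4)] Player~1's payoff is a bounded continuous function $u\colon H_\infty\to\mathbb R$, and player~2's payoff is $c-u$ for a constant $c$.
\end{enumerate}
This class contains every game covered by Theorem~1 of \citet{CHSX2019}, with finite or infinite horizon, and with or without Nature. Those authors assume in addition that $p(\cdot|h)$ is a point mass whenever a player has a choice, and that the game is \emph{continuous at infinity}:
\[
\sup\{|u(y)-u(z)| : y,z\in H_\infty,\ y^t=z^t\}\to0\quad\text{as }t\to\infty.
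\]
We use neither assumption.

\subsection{Strategies and subgame-perfect equilibria}

A (mixed) \emph{strategy} $\sigma_1$ of player~1 assigns to each $h\in H$, in a Borel measurable way, a probability measure $\sigma_1(\cdot|h)$ concentrated on $A(h)$. Strategies of player~2 are defined with $B(h)$ in place of $A(h)$. A strategy is \emph{pure} if all these measures are point masses, and it is then identified with a Borel map from histories to actions.

A profile $\sigma=(\sigma_1,\sigma_2)$ and a history $h$ induce a probability measure on the plays through $h$. Let $U_\sigma(h)$ be the integral of $u$ under this measure. For a bounded Borel function $\varphi$ on $H$, denote its average over Nature's move by
\[
P\varphi(h,a,b)=\int\varphi(h,a,b,s)\,p(\rmd s|h).
\]
By the usual construction of the induced measure, $U_\sigma$ is bounded and Borel, and
\begin{equation}\label{eq-rec}
U_\sigma(h)=\iint PU_\sigma(h,a,b)\,\sigma_1(\rmd a|h)\,\sigma_2(\rmd b|h).
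\end{equation}

\begin{defn}[SPE]
A profile $f=(f_1,f_2)$ is a subgame-perfect equilibrium if $U_{(\sigma_1,f_2)}\le U_f\le U_{(f_1,\sigma_2)}$ on $H$ for all strategies $\sigma_1$ and $\sigma_2$.
\end{defn}

\begin{defn}[no-mixing property]
A selection from a profile $f$ is a pure-strategy profile $g$ with $g_i(h)\in\supp f_i(\cdot|h)$ for $i=1,2$ and all $h\in H$, where the support is the smallest closed set of full measure. An SPE has the no-mixing property if every selection from it is an SPE.
\end{defn}

We use (A1) and (A2) only through the following textbook facts.
\begin{enumerate}
\item[(F1)] Let $h_k\to h$ in $H_t$. Every $a\in A(h)$ is the limit of a sequence $a_k\in A(h_k)$, and every sequence $b_k\in B(h_k)$ has a subsequence converging to a point of $B(h)$.
\item[(F2)] If $\varphi$ is bounded and lower semicontinuous on $H_t$, then $P\varphi$ is lower semicontinuous on $D_t$.
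\end{enumerate}
Fact (F1) is the sequential form of hemicontinuity \citep[Section~17.3]{AB2006}. For (F2), suppose that $(h_k,a_k,b_k)\to(h,a,b)$ in $D_t$. On separable metric spaces, products of weakly convergent probability measures converge weakly \citep[Theorem~2.8]{Billingsley1999}. Hence $\mu_k=\delta_{(h_k,a_k,b_k)}\otimes p(\cdot|h_k)$ converges to $\mu=\delta_{(h,a,b)}\otimes p(\cdot|h)$, and the portmanteau theorem gives $\int\varphi\,\rmd\mu\le\liminf_k\int\varphi\,\rmd\mu_k$.

\section{An example}\label{sec-example}

Continuity of the data does not by itself make equilibrium payoffs continuous. Suppose that player~1 chooses $a\in[0,1]$, and that player~2 then chooses $b\in\{0,1\}$. Player~1 receives $b$ and player~2 receives $ab$. Let player~1 randomize uniformly, and let player~2 choose $b=1$ exactly when $a>0$. Player~2 responds optimally to every $a$, and player~1 obtains her largest possible payoff, so this profile is subgame perfect.

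Player~1's continuation payoff is $1$ for $a>0$ and $0$ for $a=0$. The action $0$ therefore lies in the support of her equilibrium strategy without being optimal. This game satisfies all our assumptions except that its payoffs do not have a fixed sum. A proof of the no-mixing property must use that assumption to exclude such jumps.

\section{Dynamic zero-sum games}\label{sec-result}

\subsection{The main result}

\begin{thm}\label{thm-main}
In a two-player game satisfying {\rm(A1)--(A4)}, every subgame-perfect equilibrium $f$ has the no-mixing property. Moreover, $U_f$ is continuous, and $U_g=U_f$ for every selection $g$ from $f$.
\end{thm}

Fix an SPE $f$ and put $v=U_f$. Let $w$ be the lower semicontinuous envelope of $v$. That is, for $h\in H_t$,
\[
w(h)=\sup_{O}\ \inf_{h'\in O}v(h'),
\]
where $O$ ranges over the neighborhoods of $h$ in $H_t$. Then $w$ is bounded and lower semicontinuous, $w\le v$, and for each $h$ there is a sequence $h_k\to h$ with $v(h_k)\to w(h)$.

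Call an action $b\in B(h)$ \emph{safe at $h$} if
\[
Pw(h,a,b)\le w(h)\quad\text{for all }a\in A(h).
\]

\begin{lem}[comparison]\label{lem-comp}
Let $\sigma$ be a strategy profile. Suppose that at each $h\in H$ there is a safe action $b$ such that
\begin{equation}\label{eq-comp}
U_\sigma(h)\le\int PU_\sigma(h,a,b)\,\sigma_1(\rmd a|h).
\end{equation}
Then $U_\sigma\le w$ on $H$.
\end{lem}

\begin{proof}
Put $\Delta=U_\sigma-w$. By \eqref{eq-comp} and safety, $\Delta(h)\le\int P\Delta(h,a,b)\,\sigma_1(\rmd a|h)$, which is an average of $\Delta$ over successors of $h$. So if $\Delta>\varepsilon>0$ at some history, then $\Delta>\varepsilon$ at one of its successors. Repeating this, we obtain a play $z$ with $\Delta(z^t)>\varepsilon$ for all large $t$.

Since $u$ is continuous at $z$ in the product topology, for all large $t$ there is a neighborhood $O$ of $z^t$ in $H_t$ such that $|u(y)-u(z)|\le\varepsilon/2$ for every play $y$ with $y^t\in O$. On $O$, both $U_\sigma$ and $v$ are averages of $u$ over such plays. Hence $U_\sigma(z^t)\le u(z)+\varepsilon/2$ and $w(z^t)\ge\inf_Ov\ge u(z)-\varepsilon/2$. This gives $\Delta(z^t)\le\varepsilon$, a contradiction.
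\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Neither player gains by departing from $f$ at the single history $h$. Therefore, for all $a\in A(h)$ and $b\in B(h)$,
\begin{equation}\label{eq-dev}
\int Pv(h,a,b')\,f_2(\rmd b'|h)\ \le\ v(h)\ \le\ \int Pv(h,a',b)\,f_1(\rmd a'|h).
\end{equation}

\medskip\noindent\emph{Step 1. At every history $h$,}
\begin{equation}\label{eq-supp}
Pw(h,a,b)\le v(h)\quad\text{for all }a\in A(h)\text{ and }b\in\supp f_2(\cdot|h).
\end{equation}
Fix $a\in A(h)$. We first check that $Pv(h,a,b)\le v(h)$ for $f_2(\cdot|h)$-almost every $b$. If $B(h)$ is a singleton, this is the left half of \eqref{eq-dev}. Otherwise $A(h)=\{a\}$. Then \eqref{eq-dev} says that $Pv(h,a,\cdot)$ is everywhere at least $v(h)$ and has mean at most $v(h)$, so it equals $v(h)$ almost surely. Since $w\le v$, the set $\{b\in B(h):Pw(h,a,b)\le v(h)\}$ has full measure. It is closed by (F2), so it contains the support.

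\medskip\noindent\emph{Step 2. We have $v=w$.}
Given $h$, take $h_k\to h$ with $v(h_k)\to w(h)$, and take $b_k\in\supp f_2(\cdot|h_k)$. By (F1) we may assume that $b_k\to b\in B(h)$, and each $a\in A(h)$ is the limit of some $a_k\in A(h_k)$. By (F2) and \eqref{eq-supp},
\[
Pw(h,a,b)\le\liminf_kPw(h_k,a_k,b_k)\le\lim_kv(h_k)=w(h).
\]
Thus $b$ is safe at $h$. The right half of \eqref{eq-dev} is \eqref{eq-comp} for $\sigma=f$. Lemma~\ref{lem-comp} gives $v\le w$, and hence $v=w$.

\medskip\noindent\emph{Step 3. Every selection $g$ from $f$ is an SPE.}
Since $v=w$, inequality \eqref{eq-supp} shows that $g_2(h)$ is safe at every $h$. For any strategy $\sigma_1$, the profile $\sigma=(\sigma_1,g_2)$ satisfies \eqref{eq-comp} with $b=g_2(h)$, by \eqref{eq-rec}. Lemma~\ref{lem-comp} gives $U_{(\sigma_1,g_2)}\le v$.

The assumptions are preserved when we exchange the players and replace $u$ by $-u$. Hence $-v$, like $v$, is lower semicontinuous, so $v$ is continuous, and
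\[
U_{(\sigma_1,g_2)}\ \le\ v\ \le\ U_{(g_1,\sigma_2)}\quad\text{on $H$, for all strategies $\sigma_1,\sigma_2$.}
\]
Taking $\sigma_1=g_1$ and $\sigma_2=g_2$ shows that $U_g=v$. The display then states that $g$ is an SPE.
\end{proof}

\section{Discussion}\label{sec-discussion}

Perfect information enters the proof only in Step~1. Nature requires no separate case, because Lemma~\ref{lem-comp} uses only that an average exceeding $\varepsilon$ must involve a value exceeding $\varepsilon$. The lemma follows a single play, so the safe actions need not be chosen measurably.

Theorem~\ref{thm-main} covers games that are not continuous at infinity. For instance, let Nature first draw an integer $n\ge2$ with probability $2^{1-n}$. From stage~2 on, the players take turns choosing digits in $\{0,1\}$, and $u$ is the digit chosen at stage~$n$. This payoff is locally constant, so (A4) holds. Yet for every $t$ there are two plays that agree up to stage~$t$ and whose payoffs differ by~$1$.

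The continuity of $u$ cannot be dropped, even with finite action sets. Let player~1 choose $0$ or $1$ at every stage, with $u=1$ if she ever chooses $1$ and $u=0$ otherwise. Tossing a fair coin at every history earns $1$ in every subgame, so it is an SPE. The selection that always chooses $0$ earns $0$ from the initial history, so it is not an SPE.

\end{document}
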